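# A Short Convergence Proof for the Maximin $\Phi_p$-Efficient Design Algorithm

Claude

*Autonomous unpublished manuscript*

*Abstract:* Maximin designs protect an experiment for a generalized linear model (GLM) against a wrong choice of link, predictor or coefficients. Li, Kang and Deng introduced a smoothed design of this kind, the Mm-$\Phi_p$ design, and their main theorem states that a sequential algorithm converges to it. The usual arguments for such a result start from the convexity of the $\Phi_p$-criterion and the differentiation of matrix powers. We give a self-contained proof that needs neither. The inequalities of Bessel and Jensen yield one bound comparing two designs. Using that bound in both directions gives the equivalence theorem, and a counting step gives exact optimality after finitely many iterations. The same bound sharpens the efficiency estimate used for stopping, and extends the convergence theorem to arbitrary candidate pools and inexact steps.

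*Key words and phrases:* $\Phi_p$-Criterion, Design Efficiency, Equivalence Theorem, Finite Termination, Model Uncertainty.

## 1. Introduction

The information that an experiment carries about a GLM depends on the model itself, so a design is often required to perform well under several candidate models. Sitter (1992) guarded against the worst parameter value, and Woods et al. (2006) averaged a criterion over models. Li, Kang and Deng (2022) smoothed the worst-case $\Phi_p$-efficiency by a log-sum-exp function. Their algorithm, like that of Yang et al. (2013), alternates between adding a point and re-optimizing all weights. They established an equivalence theorem, an efficiency bound and, as the main result, the convergence of the algorithm. These are Theorems 1–3 of their arXiv version, whose numbering we keep.

Their convergence proof has two parts. The first quotes the convexity of $\Phi_p$ and computes directional derivatives by matrix calculus. The second argues by contradiction from a second-order Taylor expansion and a choice of step size. It needs a bound on the second derivative that is uniform over the iterations, which is left implicit.

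A shorter replacement for the second part is known. On a finite pool, an algorithm that keeps adding new points must stop. This is the principle of simplicial decomposition (von Hohenbalken, 1977), and Ahipaşaoğlu et al. (2025, Theorem 2) used it for D-optimality under one model. It presupposes an equivalence theorem, however, so for the Mm-$\Phi_p$ criterion it leaves the whole first part in place. The cost of that part can be seen in Schmid et al. (2024, Lemma 2.7 and Proposition 2.12). Already for the full parameter vector, they obtain the derivative by holomorphic functional calculus, and they quote different convexity results for $p=0$, $0<p<1$ and $p\ge1$. Another route is the duality theory of Pukelsheim (1980, 1993), which is built on information functions and their polars.

In this work, we replace the first part by two short lemmas and finish by counting. The key idea is that the relative efficiency of two designs is a power mean of ratios of eigenvalues, and Bessel's inequality bounds the corresponding arithmetic mean. Exchanging the two designs then produces the directional derivative. No matrix function is differentiated, no matrix convexity or duality theorem is quoted, and no step size is chosen.

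The shorter proof also gives more. First, the optimum is reached exactly within $N$ iterations on a pool of $N$ points. Second, the factor 2 in the efficiency bound disappears. Third, a brief additional argument covers inexact steps and infinite pools, with no compactness or continuity assumption.

Section 2 sets out the criterion and the equivalence theorem, and Section 3 treats the algorithm. Section 4 contains some discussion. The lemmas and all proofs are in the Appendix.

## 2. The Design Criterion and Its Properties

A design $\xi$ is a probability measure with finite support in an experimental region $\Omega$. We identify a point $x$ with the design concentrated at $x$. Under the $j$th of $m$ candidate models, the information matrix is
$$
\mathsf I_j(\xi)=\sum_x \xi(x)\,w_j(x)\,g_j(x)g_j(x)^\top ,
$$
where $g_j$ is the vector of basis functions and $w_j\ge0$ is the GLM weight. We call $\xi$ *nonsingular* if every $\mathsf I_j(\xi)$ is invertible.

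### 2.1 The Mm-$\Phi_p$ Criterion

Let $\mathsf B_j$ be the Jacobian of the $q$ parametric functions of interest under model $j$. It has full row rank, and $q$ may depend on $j$. With $\mathsf F_j(\xi)=\mathsf B_j\mathsf I_j(\xi)^{-1}\mathsf B_j^\top$, the criteria of Kiefer (1974) are
$$
\Phi_p^j(\xi)=\left(q^{-1}\operatorname{tr}\mathsf F_j(\xi)^p\right)^{1/p}\quad(0<p<\infty),
\qquad
\Phi_0^j(\xi)=\left(\det \mathsf F_j(\xi)\right)^{1/q}.
$$
If $\mathsf I_j(\xi)$ is singular but its range contains that of $\mathsf B_j^\top$, we use the Moore–Penrose inverse. For any other singular $\mathsf I_j(\xi)$ we put $\Phi_p^j(\xi)=\infty$. The proofs apply equally if all singular matrices are given the value $\infty$. A remark in the Appendix covers rank-deficient $\mathsf B_j$, I- and EI-optimality, and the logarithmic form of the D-criterion.

Fix $p\in[0,\infty)$, and let $\Phi_p^{\mathrm{opt}_j}>0$ be the value of $\Phi_p^j$ at a locally optimal design. Put
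$$
y_j(\xi)=\frac{\Phi_p^j(\xi)}{\Phi_p^{\mathrm{opt}_j}},\qquad
\mathrm{EA}(\xi)=\sum_{j=1}^m e^{y_j(\xi)},\qquad
\mathrm{LEA}(\xi)=\ln \mathrm{EA}(\xi),
$$
so that $1\le y_j\le \mathrm{LEA}$. An *Mm-$\Phi_p$ design* $\xi^{\mathrm{Mm}}$ is a minimizer of $\mathrm{LEA}$, or equivalently of $\mathrm{EA}$.

For a nonsingular design $\xi$ and any design $\eta$, define
$$
d_j(\eta,\xi)=\frac{\operatorname{tr}\left[\mathsf F_j(\xi)^{p-1}\,\mathsf B_j\mathsf I_j(\xi)^{-1}\mathsf I_j(\eta)\,\mathsf I_j(\xi)^{-1}\mathsf B_j^\top\right]}{\operatorname{tr}\mathsf F_j(\xi)^p}\ \ge 0,
\tag{2.1}
$$
$$
\phi(\eta,\xi)=\sum_{j=1}^m e^{y_j(\xi)}\,y_j(\xi)\,[1-d_j(\eta,\xi)],
\qquad
\psi(\eta,\xi)=\frac{\phi(\eta,\xi)}{\mathrm{EA}(\xi)}.
\tag{2.2}
$$
Lemma 2 shows that $\phi$ is the directional derivative of $\mathrm{EA}$, so it is the function used by Li, Kang and Deng (2022). Since $d_j$ is linear in $\eta$ and $d_j(\xi,\xi)=1$, we have
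$$
\psi(\eta,\xi)=\sum_x\eta(x)\,\psi(x,\xi),\qquad \psi(\xi,\xi)=0.
\tag{2.3}
$$

### 2.2 Connection to Design Duality

The only matrix inequality we need is
$$
\Phi_p^j(\xi)/\Phi_p^j(\eta)\le d_j(\eta,\xi).
\tag{2.4}
$$
The inequality itself is known. It is an instance of the mutual boundedness theorem of Pukelsheim (1993, Chapter 7), and Burclová and Pázman (2015, Theorem 1) proved it directly for D- and A-optimality of the full parameter vector. Lemma 1 gives one direct proof for all $p$ and all $\mathsf B_j$.

Two familiar devices enter our proofs. Weighting by squared inner products of eigenvectors comes from the usual proof of Klein's inequality (see Tropp, 2015, Proposition 8.3.5). Trapping a difference quotient between two supporting inequalities is the standard way to show that a continuous choice of subgradients is a gradient (see Phelps, 1993). We carry out both steps in full.

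### 2.3 General Equivalence Theorem

**Theorem 1 (General Equivalence Theorem).** *Let $\xi$ be a nonsingular design supported in a set $\mathcal X\subseteq\Omega$. Then $\xi$ minimizes $\mathrm{LEA}$ among the designs supported in $\mathcal X$ if and only if $\phi(x,\xi)\ge0$ for all $x\in\mathcal X$. In that case $\phi(x,\xi)=0$ at every support point of $\xi$.*

The choice $\mathcal X=\Omega$ characterizes the Mm-$\Phi_p$ design. A finite $\mathcal X$ gives the condition for optimal weights on prescribed points.

## 3. The Algorithm for Constructing the Mm-$\Phi_p$ Design

The algorithm of Li, Kang and Deng (2022) searches a pool $\mathcal C\subseteq\Omega$ of $N$ candidate points.

> **Algorithm 1 (Mm-$\Phi_p$ Algorithm).** Start from a finite set $\mathcal X^{(0)}\subseteq\Omega$. For $r=0,1,2,\dots$:
>
> 1. Let $\xi^{(r)}$ minimize $\mathrm{LEA}$ among the designs supported in $\mathcal X^{(r)}$.
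> 2. Let $x^*_{r+1}$ minimize $\phi(x,\xi^{(r)})$ over $x\in\mathcal C$, and put $\mathcal X^{(r+1)}=\mathcal X^{(r)}\cup\{x^*_{r+1}\}$.

As in the original convergence proof, Step 1 returns optimal weights, and the iterates are nonsingular so that the formula used in Step 2 is defined. Nonsingularity is automatic when the $\mathsf B_j$ are square and $\mathcal X^{(0)}$ supports some nonsingular design.

In practice the iteration is stopped once
$$
1+2\min_{x\in\mathcal C}\psi(x,\xi^{(r)})\ge Tol_{\mathrm{eff}},
\tag{3.1}
$$
for a chosen $Tol_{\mathrm{eff}}\le1$. The next theorem justifies this rule. For $\mathcal C=\Omega$, its weakest bound is the original one.

**Theorem 2 (A Lower Bound on LEA-Efficiency).** *Let $\mathcal C\subseteq\Omega$ be any set containing the support of $\xi^{\mathrm{Mm}}$. Let $\xi$ be nonsingular and put $\gamma=\inf_{x\in\mathcal C}\psi(x,\xi)$. Then*
$$
\gamma\le \mathrm{LEA}(\xi^{\mathrm{Mm}})-\mathrm{LEA}(\xi)\le0,
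\tag{3.2}
$$
*and consequently*
$$
\frac{\mathrm{LEA}(\xi^{\mathrm{Mm}})}{\mathrm{LEA}(\xi)}\ \ge\ 1+\frac{\gamma}{\mathrm{LEA}(\xi)}\ \ge\ 1+\gamma\ \ge\ 1+2\gamma .
$$

### 3.1 Convergence of the Algorithm

**Theorem 3 (Convergence of Algorithm 1).** *Suppose that the pool $\mathcal C$ of $N$ points contains the support of $\xi^{\mathrm{Mm}}$. Then*
$$
\mathrm{LEA}(\xi^{(r)})=\mathrm{LEA}(\xi^{\mathrm{Mm}})\qquad\text{for all } r\ge N.
$$
*In particular, $\lim_{r\to\infty}\mathrm{LEA}(\xi^{(r)})=\mathrm{LEA}(\xi^{\mathrm{Mm}})$. Under the rule (3.1), the algorithm stops by iteration $N$ with LEA-efficiency at least $Tol_{\mathrm{eff}}$.*

### 3.2 Inexact Weights and General Candidate Pools

Li, Kang and Deng (2022) implement Step 1 by multiplicative updates with an exponent $\delta\in(0,1]$, and leave the convergence of that inner procedure open. Some assumption on the accuracy of the weights is necessary, because such updates are known to oscillate in some problems when $\delta=1$ (see Yu, 2010).

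*Example 1.* Take one linear model with $g(x)=x\in\mathbb R^2$, $w=1$, $p=1$ and $\mathsf B$ the identity. Let $\Omega=\mathcal C=\mathcal X^{(0)}=\{(1,0),(0,2),(0,0)\}$. For weights $\lambda_i$, the criterion is proportional to $1/\lambda_1+1/(4\lambda_2)$, which is smallest at $(2/3,1/3,0)$. With $\delta=1$, the updated weights are proportional to $(1/\lambda_1,\,1/(4\lambda_2),\,0)$. From the uniform start they alternate between $(4/5,1/5,0)$ and $(1/2,1/2,0)$.

It suffices, however, that the errors tend to zero, and the pool may then be any set.

**Theorem 4 (Convergence with Inexact Steps).** *Let $\mathcal C\subseteq\Omega$ be any set containing the support of $\xi^{\mathrm{Mm}}$, and let $0\le\varepsilon_r\to0$. In Algorithm 1, allow any nonsingular $\xi^{(r)}$ supported in $\mathcal X^{(r)}$ and any $x^*_{r+1}\in\mathcal C$ such that*
$$
\min_{x\in\mathcal X^{(r)}}\psi(x,\xi^{(r)})\ge-\varepsilon_r,
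\qquad
\psi(x^*_{r+1},\xi^{(r)})\le\inf_{x\in\mathcal C}\psi(x,\xi^{(r)})+\varepsilon_r .
\tag{3.3}
$$
*Then $\mathrm{LEA}(\xi^{(r)})\to\mathrm{LEA}(\xi^{\mathrm{Mm}})$.*

By Theorem 1, exact steps satisfy (3.3) with $\varepsilon_r=0$. The limit in Theorem 3 therefore holds on an infinite pool whenever the algorithm is defined. The proof adapts the cutting-plane argument of Kelley (1960). Schmid et al. (2024, 2026) proved related results for general criteria on compact design spaces.

## 4. Discussion

We have derived the equivalence theorem, the efficiency bound and the convergence theorem for the Mm-$\Phi_p$ design from the single inequality (2.4). The GLM enters only through the fact that each $\mathsf I_j(\xi)$ is positive semidefinite and linear in $\xi$. The proofs therefore apply without change to nonlinear and multiresponse models.

Two questions lie outside this argument. First, the bound of $N$ iterations is far above the iteration counts reported by Li, Kang and Deng (2022) on large pools, and it does not explain that speed. Second, it remains to determine the exponents for which their multiplicative procedure attains the accuracy in (3.3) when several models are present.

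## Appendix

**Lemma 1.** *If $\xi$ is nonsingular and $\Phi_p^j(\eta)<\infty$, then $d_j(\eta,\xi)\ge\Phi_p^j(\xi)/\Phi_p^j(\eta)$.*

*Proof.* Drop the index $j$. Take spectral decompositions $\mathsf F(\xi)=\sum_i a_iu_iu_i^\top$ and $\mathsf F(\eta)=\sum_k b_kv_kv_k^\top$, with orthonormal bases $(u_i)$, $(v_k)$ and $a_i,b_k>0$. Put $\mathsf R=\mathsf I(\eta)^{1/2}$ and
$$
z_i=\mathsf R\,\mathsf I(\xi)^{-1}\mathsf B^\top u_i,\qquad e_k=b_k^{-1/2}\,\mathsf R^{-1}\mathsf B^\top v_k .
$$
If $\mathsf R$ is singular, $\mathsf R^{-1}$ denotes its Moore–Penrose inverse, and $\mathsf R\mathsf R^{-1}\mathsf B^\top=\mathsf B^\top$ still holds.

The $e_k$ are orthonormal because the $v_k$ diagonalize $\mathsf F(\eta)$. Also $z_i^\top e_k=b_k^{-1/2}u_i^\top\mathsf F(\xi)v_k=a_ib_k^{-1/2}\,u_i^\top v_k$. By (2.1) and Bessel's inequality,
$$
d(\eta,\xi)=\frac{\sum_i a_i^{p-1}\|z_i\|^2}{\operatorname{tr}\mathsf F(\xi)^p}\ \ge\ \sum_{i,k}\pi_{ik}\frac{a_i}{b_k},
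\qquad\text{where}\quad
\pi_{ik}=\frac{a_i^p\,(u_i^\top v_k)^2}{\operatorname{tr}\mathsf F(\xi)^p}.
$$
The numbers $(u_i^\top v_k)^2$ sum to one over either index, so the $\pi_{ik}$ are probability weights. By Jensen's inequality, an arithmetic mean is at least the power mean of order $-p$. Hence, for $p>0$,
$$
\sum_{i,k}\pi_{ik}\frac{a_i}{b_k}\ \ge\ \Big(\sum_{i,k}\pi_{ik}\frac{b_k^p}{a_i^p}\Big)^{-1/p}
=\Big(\frac{\sum_i a_i^p}{\sum_k b_k^p}\Big)^{1/p}=\frac{\Phi_p(\xi)}{\Phi_p(\eta)} .
$$
For $p=0$ the power mean is the geometric mean, which equals $(\prod_i a_i/\prod_k b_k)^{1/q}=\Phi_0(\xi)/\Phi_0(\eta)$. ∎

**Lemma 2.** *Let $\xi$ be nonsingular, let $\eta$ be any design, and put $\xi_\alpha=(1-\alpha)\xi+\alpha\eta$. Then*
$$
\mathrm{LEA}(\eta)-\mathrm{LEA}(\xi)\ge\psi(\eta,\xi).
\tag{A.1}
$$
*Moreover, the right derivatives of $\mathrm{LEA}(\xi_\alpha)$ and $\mathrm{EA}(\xi_\alpha)$ at $\alpha=0$ are $\psi(\eta,\xi)$ and $\phi(\eta,\xi)$, respectively.*

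*Proof.* For (A.1) we may assume that $\mathrm{LEA}(\eta)<\infty$. Write $d_j=d_j(\eta,\xi)$. Lemma 1 gives $d_j>0$ and
$$
y_j(\eta)-y_j(\xi)\ \ge\ y_j(\xi)\,(1/d_j-1)\ \ge\ y_j(\xi)\,(1-d_j).
\tag{A.2}
$$
With the probability weights $\rho_j=e^{y_j(\xi)}/\mathrm{EA}(\xi)$, Jensen's inequality yields
$$
\mathrm{LEA}(\eta)-\mathrm{LEA}(\xi)=\ln\sum_j\rho_j\,e^{y_j(\eta)-y_j(\xi)}\ \ge\ \sum_j\rho_j\,[y_j(\eta)-y_j(\xi)]\ \ge\ \psi(\eta,\xi).
$$

Now let $\eta$ be arbitrary and $0<\alpha<1$, so that $\xi_\alpha$ is nonsingular. By (2.3), we have $\psi(\xi_\alpha,\xi)=\alpha\psi(\eta,\xi)$ and $(1-\alpha)\psi(\xi,\xi_\alpha)+\alpha\psi(\eta,\xi_\alpha)=0$. Applying (A.1) to $\xi$ and $\xi_\alpha$ in both orders therefore gives
$$
\psi(\eta,\xi)\ \le\ \frac{\mathrm{LEA}(\xi_\alpha)-\mathrm{LEA}(\xi)}{\alpha}\ \le\ \frac{\psi(\eta,\xi_\alpha)}{1-\alpha}.
$$
Real powers of a positive definite matrix depend continuously on the matrix, so the right side tends to the left side as $\alpha\to0$. The statement for $\mathrm{EA}=e^{\mathrm{LEA}}$ follows. ∎

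**Proof of Theorem 1.** If $\xi$ is optimal on $\mathcal X$, its directional derivative toward each $x\in\mathcal X$ is nonnegative, so $\phi(x,\xi)\ge0$ by Lemma 2. Conversely, this condition together with (2.3) and (A.1) gives $\mathrm{LEA}(\eta)\ge\mathrm{LEA}(\xi)$ for every $\eta$ supported in $\mathcal X$. The sum $\sum_x\xi(x)\psi(x,\xi)=0$ then has nonnegative terms, so each term vanishes. ∎

**Proof of Theorem 2.** By (2.3) and (A.1),
$$
\gamma\le\psi(\xi^{\mathrm{Mm}},\xi)\le\mathrm{LEA}(\xi^{\mathrm{Mm}})-\mathrm{LEA}(\xi)\le0 .
$$
Divide by $\mathrm{LEA}(\xi)\ge1$ and use $\gamma\le0$. ∎

**Proof of Theorem 3.** The $N+1$ points $x_1^*,\dots,x_{N+1}^*$ lie in $\mathcal C$, so $x^*_{s+1}\in\mathcal X^{(s)}$ for some $s\le N$. Since $\xi^{(s)}$ is optimal on $\mathcal X^{(s)}$, Theorem 1 gives
$$
\min_{x\in\mathcal C}\psi(x,\xi^{(s)})=\psi(x^*_{s+1},\xi^{(s)})\ge0 .
$$
By (3.2), $\mathrm{LEA}(\xi^{(s)})=\mathrm{LEA}(\xi^{\mathrm{Mm}})$. For $r\ge s$, the design $\xi^{(s)}$ remains available in Step 1, so $\xi^{(r)}$ is optimal too. Finally, (3.1) holds at iteration $s$, and Theorem 2 gives efficiency at least $Tol_{\mathrm{eff}}$ whenever it holds. ∎

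This completes the proof of the main theorem. The next proof is needed only for the extension in Section 3.2.

**Proof of Theorem 4.** Let $f_r$ be the restriction of $\psi(\cdot,\xi^{(r)})$ to $Z=\{x_1^*,x_2^*,\dots\}$. Since $d_j\ge0$,
$$
f_r\ \le\ \max_j y_j(\xi^{(r)})\ \le\ \mathrm{LEA}(\xi^{(r)})\ \le\ \mathrm{LEA}(\xi^{(0)})+\varepsilon_r ,
\tag{A.3}
$$
where the last step uses (3.3) and (A.1) with $\eta=\xi^{(0)}$. By (3.3) again, each $f_r$ is bounded below on $Z$, and $f_r(x_k^*)\ge-\varepsilon_r$ for $r\ge k$. Thus $(f_r)$ is a pointwise bounded sequence of bounded functions.

Each $f_r$ is a linear combination of the constant 1 and the entries of the matrices $\mathsf I_j(x)$, so the $f_r$ span a finite-dimensional space $V$. Finitely many points of $Z$ therefore determine an element of $V$. The largest absolute value at those points is a norm on $V$, and it is equivalent to the supremum norm $\|\cdot\|_\infty$. Hence every subsequence of $(f_r)$ has a further subsequence that converges uniformly.

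For consecutive indices $r<s$ of that further subsequence, (3.2) and (3.3) give
$$
0\le\mathrm{LEA}(\xi^{(r)})-\mathrm{LEA}(\xi^{\mathrm{Mm}})\le\varepsilon_r-f_r(x^*_{r+1})\le\varepsilon_r+\varepsilon_s+\|f_r-f_s\|_\infty\longrightarrow0 .
$$
Since the first subsequence was arbitrary, the whole sequence of criterion values converges. ∎

**Remark (Other Forms of the Criterion).**

(i) For $p>0$, a nonzero $\mathsf B_j$ with dependent rows can be replaced by a matrix of full row rank with the same $\mathsf B_j^\top\mathsf B_j$. This preserves the nonzero eigenvalues of $\mathsf F_j$, and hence $y_j$. The I- and EI-criteria $\operatorname{tr}(\mathsf A_j\mathsf I_j(\xi)^{-1})$ correspond to $p=1$ and $\mathsf B_j^\top\mathsf B_j=\mathsf A_j$.

(ii) In their appendix, Li, Kang and Deng (2022) take $\Phi_0^j=\ln\det\mathsf F_j$. Their ratio is then an efficiency only if $\Phi_0^{\mathrm{opt}_j}>0$, which we continue to assume. For this form, replace the factor $y_j(\xi)$ in front of the bracket in (2.2) by the constant $\kappa_j=q/\Phi_0^{\mathrm{opt}_j}$. The determinant inequality of Lemma 1 gives, in place of (A.2),
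$$
y_j(\eta)-y_j(\xi)\ge-\kappa_j\ln d_j\ge\kappa_j(1-d_j).
$$
The bound (A.3) becomes $f_r\le\max_j\kappa_j$. All other steps are unchanged, so Theorems 1–4 hold for this form as well.
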